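\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\textsc{Opt}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\B}[1]{\mathbf{#1}}

\title{A Short Proof of Compactness and Contiguity for\\
Balanced Districting on Unweighted Rectangular Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider dividing an unweighted $m\times n$ grid graph into $k$ connected parts
whose sizes differ by at most one. Put $A=\lfloor mn/k\rfloor$ and
$a=\lfloor\sqrt A\rfloor$, and assume $n\ge m\ge a$. Hettle, Zhu, Gupta and Xie
gave a striping algorithm for this task that cuts at most $15.25$ times the
optimal number of edges when $a\ge3$ and $m\ge3a$. We give a short,
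self-contained proof of this guarantee by using a simpler, linear-time
algorithm. Under the same hypotheses its factor is $3$. When $k\mid mn$ and
$k\ge n$, its total perimeter is within a factor
$\min\{8/5,\ 1+1/\lceil2\sqrt A\rceil+14/n\}$ of the optimum, which also
sharpens their perimeter guarantee.
\end{abstract}

\section{Introduction}

Given a graph $G=(V,E)$ and a number $k$, a districting problem asks for a
division of $V$ into $k$ parts, which may stand for police beats, fire
territories or the jobs of parallel processors. Three properties are wanted:
\begin{itemize}
\item[(i)] \emph{Contiguity:} every part induces a connected subgraph.
\item[(ii)] \emph{Balance:} the parts have nearly the same size.
\item[(iii)] \emph{Compactness:} few edges join different parts.
\end{itemize}
The main theorem of Hettle, Zhu, Gupta and Xie~\cite{HZGX} says that a
polynomial-time algorithm can achieve all three on a rectangular grid. This
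paper gives a simpler route to that result.

\subsection{Problem Formulation}

Throughout, $G$ is the unweighted grid graph with $m$ rows and $n\ge m$
columns, $1\le k\le mn$, and
\[
A=\lfloor mn/k\rfloor,\qquad a=\lfloor\sqrt A\rfloor,\qquad
d=\lfloor m/a\rfloor,\qquad L=\lceil2\sqrt A\rceil .
\]
A partition $\cP$ of $V$ into $k$ parts is \emph{balanced} if every part has
$A$ or $A+1$ vertices. Let $\cut(\cP)$ count the edges between different parts,
and let $\OPT$ be its minimum over balanced partitions into connected parts.
When vertices are drawn as unit squares, the parts have \emph{total perimeter}
$2(\cut(\cP)+m+n)$.

The following guarantees are stated in~\cite{HZGX} for an algorithm called
\textsc{$\varphi$-Cautious Striping}, where $\varphi$ is the golden ratio.
\begin{itemize}
\item[(G1)] \cite[Theorem 1 and Lemma 1]{HZGX}. If $m\ge a$, the output is
balanced and contiguous. If $a,d\ge3$, it has at most $15.25\,\OPT$ cut edges,
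and the ratio tends to $1$ as $a,d\to\infty$.
\item[(G2)] \cite[Theorem 2]{HZGX}. If $k\mid mn$ and $k\ge n\ge4$, the ratio
of its total perimeter to the optimum is at most $1.69$, and at most
\[
1+\frac1L+\frac{\lceil\varphi\sqrt A\rceil(\sqrt5/2-1)+O(1)}{n}.
\]
\end{itemize}

\subsection{Contributions}

A striping algorithm divides the rows into strips of height about $\sqrt A$
and fills each strip with parts, column by column. The difficulty is that a
strip rarely holds a whole number of parts. In~\cite{HZGX}, each strip is
stopped early at a golden-ratio threshold. The leftovers form a new region that
is swept in the other direction and then joined to an exceptional bottom strip,
if there is one. The analysis has four kinds of cut edges, and contiguity rests
on a suitable choice of sweep directions.

We instead round every strip to a whole number of parts \emph{before} filling
it. There are then no leftovers, and all strips are swept in the same way.
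\begin{itemize}
\item[(i)] Every resulting part is the intersection of an interval in row
order with an interval in column order. Contiguity reduces to the pigeonhole
principle, and the cut is found by counting the rows and columns that each part
meets (Lemma~\ref{lem:bands}).
\item[(ii)] Substituting into this count proves (G1), under the same
hypotheses, with ratio $1+4/a+2/d\le3$ (Theorem~\ref{thm:cut}).
\item[(iii)] The same count gives $8/5$ in place of $1.69$ in (G2). A short
refinement gives $1+1/L+14/n$, so the term of order $\sqrt A/n$ disappears
(Theorem~\ref{thm:perimeter}).
\end{itemize}
Replacing the algorithm is part of the simplification: our theorems establish
(G1) and (G2) for Algorithm~\ref{alg:rounded} below. A remark also recovers the
constant-factor cut bound for \textsc{$\varphi$-Cautious Striping} itself. The
weighted and stochastic results of~\cite{HZGX} are independent of (G1) and (G2)
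and are not treated here.

Section~\ref{sec:related} describes earlier work. Section~\ref{sec:striping}
gives the algorithm and the whole proof of Theorem~\ref{thm:cut}, and
Appendix~\ref{app:proofs} proves Theorem~\ref{thm:perimeter}. No outside result
is used in the proofs.

\section{Related Work}\label{sec:related}

Striping for the minimum-perimeter problem was developed by Christou and
Meyer~\cite{CM95,CM96}, and further by Martin~\cite{Martin} and by Donaldson
and Meyer~\cite{DM}. The closest work to ours is~\cite{HZGX}, which added
contiguity and contains the only earlier proof of (G1) and (G2) that we know.
Table~\ref{tab:bounds} compares the guarantees.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|c|}
\hline
\textbf{Work}&\textbf{Setting}&\textbf{Objective}&\textbf{Ratio}&\textbf{Contiguity}\\
\hline\hline
\cite{HZGX}&$a,d\ge3$&cut&$15.25$&Yes\\\hline
Theorem~\ref{thm:cut}&$a,d\ge3$&cut&$1+4/a+2/d\le3$&Yes\\\hline\hline
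Christou--Meyer&$k\mid mn$, $k\ge n$&perimeter&$1+9/L$&No\\\hline
\cite{HZGX}&$k\mid mn$, $k\ge n\ge4$&perimeter&$1+1/L+O(\sqrt A/n)$&Yes\\\hline
Theorem~\ref{thm:perimeter}&$k\mid mn$, $k\ge n$&perimeter&$1+1/L+14/n$&Yes\\\hline
\end{tabular}
\caption{Guarantees for unweighted $m\times n$ grids with $n\ge m$. The
Christou--Meyer entry is as reported in~\cite{HZGX}.}
\label{tab:bounds}
\end{table}

Both of our ingredients are old. The first is to cut a domain into bands that
each hold a whole number of parts, and then to cut each band the other way.
Kong, Mount and Roscoe~\cite{KMR} divide a rectangle into equal-area rectangles
in this manner, minimizing the largest perimeter, and they also study discrete
versions on arrays of lattice points. The scheme is known in parallel computing
as jagged partitioning~\cite{SBC,DRDC}, and stripes that hold a whole number of
parts also appear in~\cite{Martin,DM}. The second ingredient is to measure
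perimeter by the rows and columns that a part meets, as do Yackel, Meyer and
Christou~\cite{YMC}. The resulting minimum perimeter $2L$ goes back to Harary
and Harborth~\cite{HH}. Thus neither the two-pass scheme nor
Lemma~\ref{lem:span} is claimed as new. Our contribution is the analysis
showing that one version of the scheme gives (G1) and (G2).

\section{A Combinatorial Striping Algorithm}\label{sec:striping}

\subsection{Counting Cut Edges for Uniform Weights}

If $P\subseteq V$ meets $r(P)$ rows and $c(P)$ columns, its \emph{span} is
$\sigma(P)=r(P)+c(P)$. Write $\sigma(\cP)$ for the sum of the spans of the
parts of $\cP$. A \emph{segment} is a set of consecutive vertices in one row or
one column.

\begin{lemma}\label{lem:span}
Every balanced partition $\cP$ satisfies
$\cut(\cP)+m+n\ge\sigma(\cP)\ge kL$. The first inequality is an equality if
each part meets each row and column in a segment or not at all.
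\end{lemma}

\begin{proof}
A row or column that meets $t$ parts contains at least $t-1$ cut edges, and
exactly $t-1$ if it meets them in segments. Sum this over the $m+n$ rows and
columns. For the second inequality, each span is an integer with
$\sigma(P)\ge2\sqrt{r(P)c(P)}\ge2\sqrt{|P|}\ge2\sqrt A$.
\end{proof}

We also have $a^2+A=2a\sqrt A+(\sqrt A-a)^2<aL+1$. By integrality,
\begin{equation}\label{eq:width}
A/a\le L-a .
\end{equation}

\subsection{Rounded Striping Algorithm}

The \emph{row order} on $V$ lists the rows from top to bottom, each from left
to right. The \emph{column order} lists the columns from left to right, each
\emph{from bottom to top}. Algorithm~\ref{alg:rounded} makes one pass in each
order, and Figure~\ref{fig:example} shows an example. Step 0 only disposes of
instances with tiny parts or very few parts.

\begin{algorithm}[ht]
\caption{\textsc{Rounded Striping}}\label{alg:rounded}
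\begin{algorithmic}
\State \textbf{Input:} The $m\times n$ grid and the number of parts $k$, with
$n\ge m\ge a$.
\State \textbf{Output:} $k$ connected parts, of which $mn-kA$ have size $A+1$
and the others have size $A$.
\State \textbf{Step 0.} Unless $5\le A\le(a-1)n$, take the Hamiltonian path
that runs through the rows in alternating directions, cut it into subpaths of
the required sizes, and return these.
\State \textbf{Step 1. Form bands.} Cut the row order into $k$ intervals of
the required sizes, called \emph{blocks}. Divide the grid into $d$
\emph{strips} of $\lfloor m/d\rfloor$ or $\lceil m/d\rceil$ consecutive rows.
The \emph{band} of a strip is the union of the blocks whose first vertex lies
in that strip.
\State \textbf{Step 2. Recut the bands.} List each band in column order, and
cut the list into intervals of the same sizes as the blocks of that band.
Return these intervals as the parts.
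\end{algorithmic}
\end{algorithm}

\begin{figure}[ht]
\centering\small
$\begin{array}{|*{12}{c}|}
\hline
1&1&2&2&2&3&3&3&4&4&4&4\\
1&1&2&2&2&3&3&3&3&4&4&4\\
1&1&1&2&2&2&3&3&3&4&4&4\\\hline
1&1&1&2&\B6&\B6&\B7&\B7&\B8&\B8&\B8&\B8\\
\B5&\B5&\B5&\B6&\B6&\B6&\B7&\B7&\B7&\B8&\B8&\B8\\
\B5&\B5&\B5&\B6&\B6&\B6&\B7&\B7&\B7&\B8&\B8&\B8\\\hline
\B5&\B5&\B5&\B5&\B6&\B6&\B7&\B7&11&12&12&12\\
9&9&9&10&10&10&11&11&11&12&12&12\\
9&9&9&10&10&10&10&11&11&11&12&12\\
9&9&9&9&10&10&10&11&11&11&12&12\\\hline
\end{array}$
\caption{The output for $m=10$ and $n=k=12$. Horizontal lines separate the
strips, and the middle band is bold. There are $64$ cut edges, and
Lemma~\ref{lem:span} gives $\OPT\ge62$.}
\label{fig:example}
\end{figure}

Contiguity and compactness both come from a bound on the number of rows that a
band meets.

\begin{lemma}\label{lem:bands}
Suppose that $m\ge a$ and $5\le A\le(a-1)n$, and put
$H=a+\lceil(a-1)/d\rceil+\lceil A/n\rceil$. Then the output $\cP$ of
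\textsc{Rounded Striping} has connected parts, and
\[
\cut(\cP)+m+n=\sigma(\cP)\le dn+k(H+1).
\]
\end{lemma}

\begin{proof}
Since $da\le m\le da+a-1$, each strip has between $a$ and
$a+\lceil(a-1)/d\rceil$ rows. Its band is an interval of the row order,
obtained by removing at most $A$ vertices from the start of the strip and
appending at most $A$ vertices at the end. Hence the band meets at most $H$
rows. As $A\le(a-1)n$, it contains the whole last row of the strip. Moreover,
\[
H\le3a-2<A,
\]
where the last step uses $A\ge5$ if $a=2$, and $A\ge a^2$ if $a\ge3$.

Each part is the intersection of an interval of the row order with an interval
of the column order. Both orders are monotone along every row and every column.
So a part meets each row and column in a segment or not at all.

\emph{Compactness.} The equality now follows from Lemma~\ref{lem:span}. Within
a band, each part after the first meets at most one column that an earlier part
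has met. A band with $p$ parts therefore has $\sum c(P)\le n+p$ and
$\sum r(P)\le pH$. Sum over the $d$ bands.

\emph{Contiguity.} A part $P$ consists of segments in consecutive columns. Let
$S$ and $S'$ be two successive ones, with $S$ on the left. It suffices to show
that they share a row. Let $C\supseteq S$ and $C'\supseteq S'$ be the
corresponding columns of the band. Because columns are listed upwards, $S$
contains the top vertex of $C$, and $S'$ contains the bottom vertex of $C'$.
The band has a full row. Its rows at or above that row reach the right side of
the grid, and its rows at or below that row reach the left side. Hence the top
vertex of $C$ has a neighbor in $C'$, and the bottom vertex of $C'$ has a
neighbor in $C$. This settles the cases $S'=C'$ and $S=C$. Otherwise $P$ starts
in $C$ and ends in $C'$, so $P=S\cup S'$. Since $|P|\ge A>H$, two vertices of
$P$ lie in the same row, one in $S$ and one in $S'$.
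\end{proof}

The main theorem follows by substitution.

\begin{theorem}\label{thm:cut}
Let $G$ be an unweighted $m\times n$ grid graph and let $1\le k\le mn$, with
$n\ge m\ge a$. In time $O(mn)$, \textsc{Rounded Striping} finds a partition
$\cP$ into $k$ connected parts, each of size $A$ or $A+1$. If $a\ge3$ and
$d\ge3$, then
\[
\cut(\cP)\le\Big(1+\frac4a+\frac2d\Big)\OPT\le3\,\OPT .
\]
\end{theorem}

\begin{proof}
The sizes are correct by construction, and each pass takes linear time. Parts
made in Step 0 are connected because they are subpaths, and parts made in
Step 2 are connected by Lemma~\ref{lem:bands}.

Now let $a,d\ge3$. From $9\le A\le a(a+2)$ and $n\ge da$ we get
$A/n\le(a+2)/d\le a-1$, so Lemma~\ref{lem:bands} applies. Using
$\lceil x/d\rceil\le1+(x-1)/d$ for the integers $x=a-1$ and $x=a+2$, and then
using~\eqref{eq:width}, we have
\[
H\le a+2+\frac{2a}d,\qquad
dn\le\frac{mn}a<\frac{k(A+1)}a\le k(L-a+1).
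\]
Lemma~\ref{lem:bands} thus gives $\cut(\cP)+m+n\le k(L+4+2a/d)$, while
Lemma~\ref{lem:span} gives $\OPT+m+n\ge kL$. Subtracting,
\begin{equation}\label{eq:gap}
\cut(\cP)-\OPT\le k(4+2a/d).
\end{equation}
Also $m+n\le\frac23dn$ and $L\ge2a$, so
\begin{equation}\label{eq:opt}
\OPT\ge kL-\tfrac23k(L-a+1)=\tfrac13k(L+2a-2)\ge ka .
\end{equation}
Divide~\eqref{eq:gap} by~\eqref{eq:opt}.
\end{proof}

\paragraph{Remark.}
For $a,d\ge3$, inequality~\eqref{eq:opt} also bounds the cut of
\textsc{$\varphi$-Cautious Striping} \cite[Algorithm 1]{HZGX}, whichever sweep
directions it uses. That algorithm sweeps the left portions of at most $d$
strips, one leftover region on the right, and at most one bottom strip. At most
$dn+(m+d)\le2dn$ edges join different regions. Each region is swept line by
line across a width of at most $2a+1$. So each of the at most $k$ changes of
part within a region cuts at most $2a+2$ of that region's edges. Since
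$dn<k(A+1)/a\le k(a+3)$, the cut is at most $k(4a+8)\le7\,\OPT$. We do not
reprove contiguity for that algorithm.

\medskip
We turn to total perimeter, in the setting of (G2).

\begin{theorem}\label{thm:perimeter}
Let $G$ be an unweighted $m\times n$ grid graph, and suppose that $k\mid mn$
and $k\ge n\ge m$. Then \textsc{Rounded Striping} finds $k$ connected parts of
size exactly $A$ whose total perimeter is at most
\[
\min\Big\{\frac85,\ 1+\frac1{\lceil2\sqrt A\rceil}+\frac{14}n\Big\}
\]
times the minimum over all balanced partitions.
\end{theorem}

\noindent\textbf{Proof Sketch:} Here $H\le a+2$, and Lemma~\ref{lem:bands}
gives the factor $8/5$ directly. Each band consists of at most three rectangles
placed side by side. Parts inside the outer two have span at most $L+1$. The
middle one is so narrow that the remaining parts of the band exceed this value
by at most $14$ in total. Appendix~\ref{app:proofs} gives the full proof.

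\section{Conclusion}

On unweighted rectangular grids, rounding each strip to a whole number of parts
removes the need for a leftover region. One bound on the number of rows in a
band then yields both contiguity and compactness, under the hypotheses
of~\cite{HZGX} and with smaller constants. Lemma~\ref{lem:span} does not use
connectivity, so the ratios also hold against balanced partitions whose parts
may be disconnected.

\begin{thebibliography}{99}\small
\bibitem{CM95} I.~T. Christou and R.~R. Meyer. Optimal and asymptotically
optimal equi-partition of rectangular domains via stripe decomposition.
Technical report, University of Wisconsin--Madison, 1995.
\bibitem{CM96} I.~T. Christou and R.~R. Meyer. Optimal equi-partition of
rectangular domains for parallel computation. \emph{J. Global Optim.} 8
(1996), 15--34.
\bibitem{DRDC} M. Deveci, S. Rajamanickam, K.~D. Devine and \"U.~V.
\c{C}ataly\"urek. Multi-Jagged: a scalable parallel spatial partitioning
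algorithm. \emph{IEEE Trans. Parallel Distrib. Syst.} 27 (2016).
\bibitem{DM} W.~W. Donaldson and R.~R. Meyer. A dynamic-programming heuristic
for regular grid-graph partitioning. Technical report, University of
Wisconsin--Madison, 2000.
\bibitem{HH} F. Harary and H. Harborth. Extremal animals. \emph{J. Combin.
Inform. System Sci.} 1 (1976), 1--8.
\bibitem{HZGX} C. Hettle, S. Zhu, S. Gupta and Y. Xie. Balanced districting on
grid graphs with provable compactness and contiguity. arXiv:2102.05028, 2021.
\bibitem{KMR} T.~Y. Kong, D.~M. Mount and A.~W. Roscoe. The decomposition of a
rectangle into rectangles of minimal perimeter. \emph{SIAM J. Comput.} 17
(1988), 1215--1231.
\bibitem{Martin} W. Martin. Fast equi-partitioning of rectangular domains using
stripe decomposition. Technical report, University of Wisconsin--Madison, 1996.
\bibitem{SBC} E. Saule, E.~\"O. Ba\c{s} and \"U.~V. \c{C}ataly\"urek.
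Load-balancing spatially located computations using rectangular partitions.
arXiv:1104.2566, 2011.
\bibitem{YMC} J. Yackel, R.~R. Meyer and I. Christou. Minimum-perimeter domain
assignment. \emph{Math. Programming} 78 (1997), 283--303.
\end{thebibliography}

\appendix
\section{Omitted Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:perimeter}]
The hypotheses give $a^2\le A=mn/k\le m\le n$. In particular $m\ge a$, so the
parts are connected by Theorem~\ref{thm:cut}, and all have size $A$. By
Lemma~\ref{lem:span}, every balanced partition has total perimeter at least
$2kL$.

A connected part has at least $A-1$ internal edges, and so has perimeter at
most $2(A+1)$. For $A\le3$ this equals $2L$, and for $A=4$ it equals
$2(L+1)=\frac54\cdot2L$. This proves the theorem for $A\le4$.

Let $A\ge5$. Then $a\ge2$ and $A\le n$, so Lemma~\ref{lem:bands} applies and
the total perimeter is $2\sigma(\cP)$. Since $d\ge a$, every strip has height
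$a$ or $a+1$, and $H\le a+2$. By~\eqref{eq:width}, $dn\le kA/a\le k(L-a)$.
Lemma~\ref{lem:bands} and $L\ge5$ now give the first bound:
\[
\sigma(\cP)\le k(L+3)\le\tfrac85kL .
\]

For the second bound, consider $p\ge1$ consecutive parts of a band. Suppose
they meet $c$ columns of the band in all, each of height at least $g\ge1$. They
fill all these columns except possibly the first and the last. Thus either
$c=1$ or $pA\ge(c-2)g+2$, and in both cases $c<(pA-1)/g+2$. As in
Lemma~\ref{lem:bands}, $\sum c(P)\le c+p-1$. The identity
$g+A/g=2\sqrt A+(g-\sqrt A)^2/g$ then shows that these $p$ parts satisfy
\begin{equation}\label{eq:run}
\sum_P\big(g+c(P)\big)<p(L+1)+1+\frac{p(g-\sqrt A)^2-1}{g}.
\end{equation}

Fix a strip, of height $h\in\{a,a+1\}$, and note that $|h-\sqrt A|\le1$. Its
band omits the first $u$ vertices of the strip's top row and gains the first
$v$ vertices of the row below the strip, where $0\le u,v<A\le n$. Cutting after
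columns $u$ and $v$ splits the band into three rectangles, some possibly empty.
The outer two have height $h$. The middle one has height $h\pm1$ and fewer than
$A$ columns. We apply~\eqref{eq:run} three times, using that spans are
integers.
\begin{enumerate}
\item For a part inside an outer rectangle, take $p=1$ and $g=h$. The fraction
in~\eqref{eq:run} is at most $0$, so the span is at most $L+1$.
\item Take together the $p$ parts inside the middle rectangle, if there are
any, and let $g$ be its height. Then $p<g$ by comparing areas, and
$|g-\sqrt A|\le2$. The fraction is at most $4$, so the spans sum to at most
$p(L+1)+4$.
\item At most two parts cross from one rectangle to another. For each, take
$p=1$ and $g=h-1\ge1$. The fraction is at most $3$ and $r(P)\le g+2$, so the
span is at most $(L+1)+5$.
\end{enumerate}
Summing over the bands gives $\sigma(\cP)\le k(L+1)+14d$. Since $dn\le kL$,
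\[
\frac{\sigma(\cP)}{kL}\le1+\frac1L+\frac{14}n. \qedhere
\]
\end{proof}

\end{document}
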